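# Gluing Causal Models Along a Shared Abstraction Is Undecidable Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two causal models refine the same high-level model, one would like a single model that refines both. Englberger and Dhami [2026] formalized the canonical such merge as a pullback and gave sufficient conditions for its existence under causal sufficiency. They asked for necessary conditions and for a treatment of hidden confounders. We show that, for models on a common causal diagram with confounders, no necessary and sufficient condition can be checked by an algorithm. On one fixed acyclic diagram with twelve nodes, it is undecidable whether two fully specified finite models with a shared abstraction have a joint refinement. It is also undecidable whether they have a pullback, even when a joint refinement is supplied. Consequently, no algorithm computes sharp bounds on queries that span two studies, and none decides whether complete experimental data on abstracted variables refute a given diagram. In contrast, the infimum error of an approximate merge is computable on every diagram.

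## 1 INTRODUCTION

A causal model records each variable at some resolution, and two studies of one system rarely record the same details. Causal abstraction states when a coarse description is correct for a fine one: translating values must commute with every intervention. This leads to a basic question: *Can we tell whether two refinements of one causal model describe a single system, and whether they determine how their details fit together?*

Consider two laboratories that accept the same causal diagram for a disease. One records genetic subtypes, the other records clinical subtypes, and each has measured all interventional distributions of its own variables. Their results agree on the coarse variables they share. A joint model should reproduce both sets of results without adding an arrow or a confounder that both have excluded.

Writing $\twoheadrightarrow$ for abstraction, the data form a cospan

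$$M_1 \twoheadrightarrow M_3 \twoheadleftarrow M_2 .$$

Englberger and Dhami [2026] call the search for necessary conditions for canonical merging their most important open problem, and name causal sufficiency as a second limitation. We allow hidden confounders and answer three questions.

1. **Does a joint refinement exist?** This is undecidable, whether or not the refinement must be finite (Theorem 1).
2. **Given that one exists, is there a canonical one?** This is undecidable too (Theorem 2).
3. **How well can the models be merged approximately?** This can be computed to any precision (Theorem 3).

The negative results hold with the diagram, the domains and the abstraction maps all fixed. Only one real parameter of $M_2$ varies. Without confounders, a joint refinement always exists and canonicity is decidable (Proposition 4.1).

The cause of undecidability is the following. A joint refinement may have states that neither study distinguishes, and it must respond correctly when we intervene with any of them. With a confounder, the two studies can jointly demand that each state of one variable has a successor among the naturally occurring states of another, and conversely. This forces a computation to unfold inside the domains, although the diagram is acyclic.

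## 2 RELATED WORK

Interventional consistency as the criterion for abstraction goes back to Rubenstein et al. [2017] and Beckers and Halpern [2019]. Our morphisms are the surjective causal maps of Englberger and Dhami [2026] with the identity as node map. Their pullback theorem requires that at most one side refines each variable. Abstraction with confounders is studied by Anand et al. [2023], Xia and Bareinboim [2024] and Englberger and Dhami [2025]. Combining overlapping models is the causal marginal problem of Gresele et al. [2022]. Schooltink and Zennaro [2026] extend it to several resolutions by merging into a coarse model, whereas we merge into a fine one.

When the observed domains are known and finite, latent variables can be given bounded ranges [Rosset et al., 2018, Fraser, 2020, Zhang et al., 2022]. Compatibility with a diagram and sharp bounds then reduce to polynomial programs [Duarte et al., 2024], which are decidable [Tarski, 1951]. Our results show that no such reduction exists when the data are only an abstraction of the model sought.

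The closest undecidability result we know is that of Li [2024]: one cannot decide whether two different Bayesian network structures imply a conditional independence. There the graphs grow with the instance and no distribution is given. Here there is one fixed graph and all distributions are given. Our statements resemble results on quantum correlations [Slofstra, 2019, Fu et al., 2021], but our models are classical and the proofs do not use those results.

We borrow several standard devices. Storing a counter $n$ as $2^{-n}$ is familiar from hybrid automata [Henzinger et al., 1998]. Additive shares and masked truth tables come from secure computation [Feige et al., 1994]. Theorem 3 uses sparsification by sampling [Althöfer, 1994], and Proposition 4.1 uses the conditional product [Dawid and Studený, 1999].

## 3 BACKGROUND

### 3.1 CAUSAL MODELS WITH HIDDEN CONFOUNDERS

A *causal diagram* $G$ consists of a DAG on a finite node set $V$ and a set of bidirected edges. By a *clique* we mean a maximal set of nodes pairwise joined by bidirected edges, possibly a single node.

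**Definition 1.** *A* model $M$ on $G$ *consists of:*

- *a nonempty countable domain $\mathrm{dom}_M(v)$ for each node $v$;*
- *independent latent variables $U_K$, one for each clique $K$;*
- *a measurable mechanism $v=f_v(\mathrm{pa}(v),(U_K)_{K\ni v})$ for each node $v$.*

*It is* finite *if all domains and latent ranges are finite, and* rational *if in addition all latent probabilities are rational.*

Private noise of a node is stored in one of its latents. A mechanism may ignore some arguments, so the assumptions of a diagram are its absent edges. For $T\subseteq V$ and $x\in\mathrm{dom}_M(T)$, we write $p^M_{\mathrm{do}(x)}$ for the joint law after replacing the mechanisms in $T$ by the constants $x$.

### 3.2 COUNTER MACHINES

A counter machine has counters $n_1,\dots,n_k\ge0$ and finitely many program lines. Two lines, *accept* and *reject*, halt. Every other line does one of two things:

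- It increments a counter and moves to a specified line.
- It tests a counter. If the counter is zero, it moves to one line. Otherwise it decrements the counter and moves to a different line.

On input $n\ge1$ the machine starts at a non-halting line with $n_1=n$ and all other counters zero. These machines compute all partial computable functions [Minsky, 1967]. Hence, for disjoint computably enumerable (c.e.) sets $A,B$ of positive integers, some machine accepts exactly on $A$, rejects exactly on $B$, and runs forever otherwise.

## 4 THE CATEGORY OF CONFOUNDED CAUSAL MODELS

**Definition 2** (Abstraction)**.** *For models $M,M'$ with the same nodes, an* abstraction *$\tau:M\to M'$ is a family of surjections $\tau_v:\mathrm{dom}_M(v)\to\mathrm{dom}_{M'}(v)$ such that*

$$\tau_*\,p^M_{\mathrm{do}(x)}=p^{M'}_{\mathrm{do}(\tau(x))}\qquad\text{for all }T\subseteq V,\ x\in\mathrm{dom}_M(T).\tag{4.1}$$

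*The finite models on $G$ and their abstractions form a category $\mathbf{SCM}_{\mathrm{abs}}(G)$.*

Intervening on a childless node only overwrites its coordinate. It therefore suffices to check (4.1) for interventions on nodes that have children.

A *cospan* is a pair of morphisms $\tau_i:M_i\to M_3$, $i=1,2$, in this category. Its fiber product at $v$ is

$$\Phi_v=\{(x_1,x_2):\tau_{1,v}(x_1)=\tau_{2,v}(x_2)\}.$$

**Definition 3** (Merges)**.** *A* merge *of a cospan is a model $P$ on $G$ with abstractions $\pi_i:P\to M_i$ satisfying $\tau_1\pi_1=\tau_2\pi_2$. Its* pair map *is $(\pi_1,\pi_2):\mathrm{dom}_P(v)\to\Phi_v$.*

*A* pullback *is a finite merge to which every finite merge has exactly one abstraction commuting with the maps to $M_1$ and $M_2$.*

*An* $\varepsilon$-merge *is defined like a merge, except that $\pi_1,\pi_2$ need satisfy (4.1) only up to total variation distance $\varepsilon$. The* gap *of the cospan is the infimum of the $\varepsilon$ for which an $\varepsilon$-merge exists.*

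The unconfounded case has a simple answer. For $x=(x_1,x_2)\in\Phi_{\mathrm{pa}(v)}$, let $\Pi_v(x)$ be the set of laws on $\Phi_v$ with marginals $p^{M_i}(v\mid\mathrm{do}(\mathrm{pa}(v)=x_i))$, $i=1,2$.

**Proposition 4.1.** *If $G$ has no bidirected edges, every cospan has a finite merge. It has a pullback if and only if:*

1. *each $\Pi_v(x)$ has a single element $p_v(\cdot\mid x)$; and*
2. *whenever subsets $D_v\subseteq\Phi_v$ project onto both domains at every node and satisfy $p_v(D_v\mid x)=1$ for all $x\in D_{\mathrm{pa}(v)}$, we have $D_v=\Phi_v$ for all $v$.*

*Proof.* See Section 7.3. □

Both conditions can be checked by linear programming and enumeration. A single confounder already destroys the existence statement.

**Example 1** (Agreement without a merge)**.** Take the diagram $S\to Y\leftrightarrow Z$, with $S$ and the confounder $U$ uniform bits. In $M_1$ let $Z=Y=U$. In $M_2$ let $Z=U$ and $Y=U+S \bmod 2$. Collapsing $Z$ to a point abstracts both to the same model.

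In a merge, $Z$ has two readings $z_1,z_2$, whose joint law is unaffected by $S$. Setting $S$ to a value over $0$ forces $z_1=z_2$ almost surely. Setting it to a value over $1$ forces $z_1\ne z_2$. So there is no merge.

## 5 MERGING CAUSAL MODELS UNDER HIDDEN CONFOUNDING

We first define a *core* diagram $H$. It has two *sources* $X_1,X_2$ and six *probes* $F,C_1,C_1',C_2,C_2',N$. Its arrows are

$$X_i\to F,\qquad X_i\to C_i,\qquad X_i\to C_i'\qquad(i=1,2),$$

and its only bidirected edges form a triangle on $X_1,X_2,F$.

The diagram $G_*$ adds four nodes $R,S,Y,Z$ and the arrows $X_1\to Y$, $X_2\to Y$ and $S\to Y$. Each of $Y,Z$ has a bidirected edge to every other node except $S$. Thus the cliques of $G_*$ are $\{S\}$ and the unions of $\{Y,Z\}$ with each of

$$\{X_1,X_2,F\},\quad\{C_1\},\quad\{C_1'\},\quad\{C_2\},\quad\{C_2'\},\quad\{N\},\quad\{R\}.$$

A *one-parameter family* is a computable sequence $(\mathcal C_n)_{n\ge1}$ of rational cospans on $G_*$ with two properties. The models $M_1,M_3$, all domains and the maps $\tau_1,\tau_2$ do not depend on $n$. The interventional distributions of $M_2$ are affine functions of $\theta=2^{-n}$.

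### 5.1 EXISTENCE OF A JOINT REFINEMENT

**Theorem 1** (Merging is undecidable)**.** *For all disjoint c.e. sets $A,B$ there is a one-parameter family $(\mathcal C_n)$ such that:*

1. *$\mathcal C_n$ has a finite merge if and only if $n\in A$;*
2. *$\mathcal C_n$ has a merge if and only if its gap is zero, if and only if $n\notin B$.*

*Proof.* See Section 7.3. □

Taking $A$ or $B$ to be the halting set shows that both existence questions are undecidable. The proof also shows that the domains of a finite merge grow with the running time of a machine. They therefore admit no computable bound.

**Example 2** (Only infinite merges)**.** For $A=B=\emptyset$, each $\mathcal C_n$ consists of finite models that have a joint refinement, but no finite one.

**Example 3** (No polynomial criterion)**.** Let $A$ be the even numbers and $B$ the odd numbers. Mergeability then alternates along $\theta=2^{-n}$. A finite Boolean combination of polynomial inequalities in $\theta$ has a constant truth value for small $\theta>0$. Hence no such condition on the interventional probabilities characterizes mergeability, even for fixed domains.

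Theorem 1 has a consequence that concerns a single study.

**Corollary 5.1** (Testing a diagram from abstract data)**.** *There is a diagram $G_*^+$ with thirteen nodes for which the following is undecidable. Given a rational model on $G_*^+$ with one fixed arrow added, is it an abstraction of a finite model on $G_*^+$?*

*Proof.* See Section 7.3. □

In other words, no algorithm can tell whether an arrow could be removed by describing the variables more finely.

### 5.2 EXISTENCE OF A CANONICAL REFINEMENT

One might hope that canonicity becomes decidable once some merge is known. It does not.

**Theorem 2** (Pullbacks are undecidable)**.** *For every c.e. set $A$ there are a one-parameter family $(\mathcal C_n^*)$, a computable sequence of rational merges $P_n$ of $\mathcal C_n^*$, and a fixed event $\mathcal E\subseteq\Phi_N$ such that:*

1. *if $n\notin A$, then $P_n$ is a pullback in $\mathbf{SCM}_{\mathrm{abs}}(G_*)$, and $\mathcal E$ has observational probability $1/2$ in every finite merge;*
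2. *if $n\in A$, then there is no pullback, and $\mathcal E$ has observational probability $0$ in some finite merge.*

*Proof.* See Section 7.3. □

The event $\mathcal E$ says that a bit recorded by the first study differs from a bit recorded by the second. So it is undecidable whether two given studies identify the probability of such an event. Moreover, no algorithm approximates its sharp lower bound over finite merges with error below $1/4$.

### 5.3 APPROXIMATE REFINEMENTS

**Theorem 3** (The gap is computable)**.** *Consider a cospan on any diagram, with gap $\gamma$. For every $\delta\in(0,1)$ it has a finite $(\gamma+\delta)$-merge whose latents are uniform on $m=O(\delta^{-2}\log(2/\delta))$ points and whose domains have at most $m^c$ elements. The constant $c$ and the implied constant are computable from the diagram and the domain sizes. For rational cospans, $\gamma$ can be computed to any prescribed precision.*

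*Proof.* See Section 7.3. □

## 6 CONCLUSION AND FUTURE WORK

Under hidden confounding, neither the existence nor the canonicity of a joint refinement on a given diagram has a decidable characterization. Decidable criteria for these questions must be incomplete or restrict the instances. The approximate problem remains computable in general.

Two limits of our results should be stated. First, we require a merge to respect the given diagram. We do not characterize pullbacks in the causally sufficient category of Englberger and Dhami [2026], where refinements may split nodes and add arrows. Second, our instances use exact equalities between probabilities, so the theorems concern the worst case. A natural next step is to determine the diagrams on which merging is decidable.

## 7 APPENDIX

Section 7.1 shows that a cospan can impose linear constraints on variables that neither model records. Section 7.2 uses such constraints to run a counter machine. Section 7.3 derives the results of the main text.

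### 7.1 FROM LINEAR TESTS TO COSPANS

A *test system* specifies a finite alphabet $\Lambda_v$ for each probe and finitely many tests $(g_q,c_q)$, $q\in Q$. Here $g_q$ is a rational-valued function on $\Lambda=\prod_v\Lambda_v$. The *target* $c_q$ assigns a rational number in $[0,1]$ to each $T\subseteq\{1,2\}$.

A *regime* is an intervention that sets the sources indexed by some $T$ to arbitrary values. An *$\varepsilon$-solution* is a model on $H$, with probe domains $\Lambda_v$ and arbitrary source domains, whose probe vector $W$ satisfies

$$|\mathbb E\,g_q(W)-c_q(T)|\le\varepsilon\qquad\text{for every test and every regime.}$$

A *solution* is a $0$-solution.

A solution is *labelled* if it comes with surjections $\mathrm{dom}(X_i)\to\{0,1\}$ such that, in each regime, the labels of the non-intervened sources are uniform and independent of each other and of $W$. Any solution can be labelled by appending to each source a fresh uniform bit that the probes ignore.

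**The construction.** For $e\in\{0,1\}^2$ put

$$h_q(e)=\sum_{T\subseteq\{1,2\}}c_q(T)\prod_{j\in T}2e_j\prod_{j\notin T}(1-2e_j).$$

Then $|h_q|\le9$. If $e_j$ is an independent uniform bit for $j\in T$ and $e_j=0$ for $j\notin T$, then

$$\mathbb E\,h_q(e)=c_q(T).\tag{7.1}$$

Choose an integer $L\ge18$ with $L\ge2|g_q|$ for all $q$. The functions $\hat g_q=\frac12+g_q/L$ and $\hat h_q=\frac12+h_q/L$ take values in $[0,1]$. Let $D$ be a common denominator of all values of the $\hat g_q$.

Regard each $\Lambda_v$ as a cyclic group. A *table* is a function $\Lambda\to\{0,1\}$, and tables and bits are added modulo 2. For $q\in Q$, $\alpha\in\Lambda$ and $r\in\{1,\dots,D\}$ define the tables

$$\Gamma_{q,\alpha,r}(\beta)=\mathbb I[\,r\le D\,\hat g_q(\alpha+\beta)\,],\qquad\Gamma_{0,\alpha,r}=0,$$

where $0$ is a symbol outside $Q$. The three models record the following values, with $*$ denoting a one-point domain.

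| Node | $M_1$ | $M_2$ | $M_3$ |
|---|---|---|---|
| $X_1,X_2$ | a bit | a bit | a bit |
| $S$ | $s\in Q\cup\{0\}$ | $s$ | $s$ |
| $Y$ | a table | a table | a table |
| probe $v$ | $\alpha_v\in\Lambda_v$ | $\beta_v\in\Lambda_v$ | $*$ |
| $R$ | $r$ and a table $\omega$ | $*$ | $*$ |
| $Z$ | $*$ | a bit $z$ | $*$ |

In all three models, every node other than $Y$ is drawn uniformly and independently from the latents. The node $Y$ reads $X_1,X_2,S$ as parents. Through its latents it also reads the original draws of all nodes except $S$. Its mechanism is as follows.

- In $M_1$, $Y=\omega+\Gamma_{s,\alpha,r}$.
- In $M_2$, let $e_j$ indicate that $X_j$ differs from its original draw. Let $o=0$ if $s=0$, and otherwise let $o$ be a bit with mean $\hat h_s(e)$. Set $Y(\beta)=z+o$, and draw the other entries of $Y$ uniformly.
- In $M_3$, $Y$ is uniform.

The maps $\tau_i$ keep $X_1,X_2,S,Y$ and collapse the other nodes. They are abstractions because $Y$ is uniform and independent of $X_1,X_2,S$ once $\omega$, respectively $z$, is forgotten. The targets enter only through the mean of $o$ in $M_2$, and they enter affinely.

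In an $\varepsilon$-merge, the maps $\pi_1,\pi_2$ define all the quantities in the table. We put $W=\alpha+\beta$, and write $a$ for the recorded bits of the non-intervened sources.

**Lemma 7.1.** *This cospan has the following properties.*

1. *Every labelled solution extends to a merge with the same source domains and the same $W$. Its other domains are the $\Phi_v$. It is finite, or rational, if the solution is.*
2. *In every $\varepsilon$-merge, the sources and $W$ form a $5L\varepsilon$-solution.*
3. *In every merge and every regime, $(a,\beta)$ is uniform and $\mathbb E[g_q(W)\mid a,\beta]=c_q(T)$. The law of $(a,\beta,W)$ and the images of the intervened values determine the joint law of the pair map. This remains true if other nodes are intervened on as well.*

*Proof.* **Step 1: Building a merge.** Keep the sources of the solution, and let both $\pi_i$ send them to their labels. Add an independent uniform $\beta_v$ to the latent of each probe $v$, and let that probe output

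$$(\alpha_v,\beta_v)=(W_v-\beta_v,\ \beta_v).$$

Draw $R=(r,\omega)$ and $S$ uniformly. Set

$$Z=\omega(\beta),\qquad Y=\omega+\Gamma_{s,\alpha,r}.$$

This is a model on $G_*$. Indeed, $Z$ reads $\omega$ and $\beta$ from its latents, and $Y$ recomputes $\alpha$ from its parents and latents.

Only $X_1,X_2,S$ have children, and $S$ is independent of the other draws. So it suffices to check (4.1) in a regime with $s$ fixed.

The vector $\alpha=W-\beta$ is uniform and independent of $(a,r,\omega)$. Hence $\pi_1$ yields the law of $M_1$.

For $\pi_2$, put $o=\Gamma_{s,\alpha,r}(\beta)$. The mask $\omega$ makes $Y$ uniform and independent of $(a,\beta,o)$, and we have $z=Y(\beta)+o$. If $s=0$, then $o=0$. Otherwise $o=\mathbb I[r\le D\hat g_s(W)]$, which is independent of the uniform pair $(a,\beta)$ and has mean $\frac12+c_s(T)/L$. By (7.1), the same description holds in $M_2$. This proves (1).

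**Step 2: Extracting a solution.** The sources and $W$ of an $\varepsilon$-merge form a model on $H$. Fix a regime and a test $q$. Choose values of $S$ over $0$ and over $q$, and evaluate the model under these two settings with the same latents. Only $S$ and $Y$ change. Call the two recorded tables $Y_0$ and $Y_q$.

Each of the identities

$$Y_0=\omega,\qquad Y_q=\omega+\Gamma_{q,\alpha,r},\qquad Y_0(\beta)=z$$

holds surely in $M_1$ or in $M_2$, so each fails with probability at most $\varepsilon$. When all three hold,

$$Y_q(\beta)+z=\mathbb I[\,r\le D\hat g_q(W)\,].\tag{7.2}$$

By comparison with $M_2$, the mean of the left side is within $\varepsilon$ of $\frac12+c_q(T)/L$. The node $R$ has no parents and shares no latent with the core, so $r$ is independent of the core. By comparison with $M_1$, its law is within $\varepsilon$ of uniform. The mean of the right side is therefore within $\varepsilon$ of $\frac12+\mathbb E\,g_q(W)/L$. Adding the five errors proves (2).

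**Step 3: The exact case.** Let $\varepsilon=0$. Comparison with $M_2$ shows that $(a,\beta)$ is uniform and independent of the left side of (7.2). Conditioning (7.2) on $(a,\beta)$ gives the stated conditional means.

The recorded values of $R$ and, if it is not intervened on, of $S$ are uniform and independent of each other and of the core. Almost surely $Y=\omega+\Gamma_{s,\alpha,r}$. Also $z=\omega(\beta)$ almost surely, since this holds for $s=0$ and does not involve descendants of $S$. Finally $\alpha=W-\beta$. These facts determine the law of the pair map. Interventions on childless nodes only overwrite coordinates. □

### 7.2 FROM COUNTER MACHINES TO LINEAR TESTS

Fix a counter machine and an input $n$, and let $\theta=2^{-n}$. Add a counter $n_0$ that starts at zero and is incremented at every step, so that it stores the time.

Let $\Xi$ be the finite set of tuples $w=(\ell,b_0,\dots,b_k,b_{\mathrm{in}})$, where $\ell$ is a program line and the other entries are bits. A law $\rho$ on $\Xi$ *encodes* the configuration $(\ell,n_0,\dots,n_k)$ if its line is almost surely $\ell$ and

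$$\mathbb E_\rho\, b_u=2^{-n_u}\qquad(0\le u\le k).$$

Call $(\ell,\ell')$ a *transition* if $\ell'$ is one of the lines to which $\ell$ can move. Let $\lambda_u(\ell,\ell')$ be $\frac12$ if this transition increments counter $u$, and $2$ if it decrements it. In all other cases let it be $1$.

We use two finite families of functions of $(w,w')\in\Xi^2$, with primes marking entries of $w'$. The family $\mathcal F_{\mathrm{start}}$ consists of

$$\mathbb I[\ell'\text{ is not the initial line}],\qquad b_1'-b_{\mathrm{in}},\qquad b_u'-1\quad(u\ne1).$$

The family $\mathcal F_{\mathrm{step}}$ consists of $\mathbb I[(\ell,\ell')\text{ is not a transition}]$ and, for each $u$,

$$b_u'-\lambda_u(\ell,\ell')\,b_u,\qquad (1-b_u)\,\mathbb I[(\ell,\ell')\text{ is the zero branch of a test of }u].$$

Multiply all these functions by one small positive rational so that, for $\kappa\in\{\mathrm{start},\mathrm{step}\}$,

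$$d_\kappa(\rho,\rho')=\sum_{\varphi\in\mathcal F_\kappa}\big(\mathbb E_{\rho\otimes\rho'}\,\varphi\big)^2$$

always lies in $[0,1]$. The functions $d_\kappa$ are continuous.

**Lemma 7.2.**

1. *If $\mathbb E_\rho b_{\mathrm{in}}=\theta$, then $d_{\mathrm{start}}(\rho,\rho')=0$ exactly when $\rho'$ encodes the initial configuration.*
2. *If $\rho$ encodes a configuration, then $d_{\mathrm{step}}(\rho,\rho')=0$ exactly when that configuration is non-halting and $\rho'$ encodes its successor.*

*Proof.* Part (1) is immediate. In (2), the first function has mean zero exactly when $(\ell,\ell')$ is almost surely a transition. This excludes halting lines. At an increment there is one transition, and the other functions prescribe the new counters.

At a test of counter $u$, let $p$ be the probability of the zero branch under $\rho'$. The conditions for $u$ read

$$\mathbb E_{\rho'}b_u'=(2-p)\,2^{-n_u},\qquad p\,(1-2^{-n_u})=0.$$

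If $n_u>0$, the second gives $p=0$. If $n_u=0$, the first gives $p=1$, because a bit has mean at most 1. So the correct branch is taken, and the counters are updated correctly. Conversely, an encoding of the successor satisfies all the conditions. □

**The test system $\mathcal T_n$.** The probes $C_i,C_i'$ have alphabet $\Xi$, and $N$ has a one-point alphabet. The probe $F$ consists of eight bits $I_{i\kappa},J_{i\kappa}$, for $i\in\{1,2\}$ and both $\kappa$. Throughout, $j=3-i$. Define

$$m_{\mathrm{start}}(w)=\tfrac14,\qquad m_{\mathrm{step}}(w)=\tfrac14\,b_0\,\mathbb I[\ell\ne\text{accept}],$$

$$\Delta_{i\kappa}=\sum_{\varphi\in\mathcal F_\kappa}\varphi(C_i,C_j)\,\varphi(C_i',C_j').$$

Write $m_\kappa(\rho)=\mathbb E_\rho\, m_\kappa$. If $\rho$ encodes a non-accepting configuration at time $t$, then $m_{\mathrm{step}}(\rho)=2^{-t-2}$.

The tests, for all $i$, $\kappa$ and $w\in\Xi$, are:

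| | Function | Target |
|---|---|---|
| (T1) | $\mathbb I[C_i=w]-\mathbb I[C_i'=w]$ | $0$ |
| (T2) | $b_{\mathrm{in}}(C_i)$ | $\theta$ |
| (T3) | $I_{i\kappa}-m_\kappa(C_i)$ | $0$ |
| (T4) | $I_{i\kappa}\Delta_{i\kappa}+J_{i\kappa}$ | $\frac12\,\mathbb I[j\in T]$ |

The bit $I_{i\kappa}$ marks latent values at which $X_j$ naturally takes the required initial or successor state. The bit $J_{i\kappa}$ absorbs the discrepancy when $X_j$ is intervened on.

**Lemma 7.3.**

1. *If the machine does not reject $n$, then $\mathcal T_n$ has a solution. If it accepts, there is a finite solution.*
2. *If the machine runs for at least $t$ steps, every solution has $|\mathrm{dom}(X_1)|+|\mathrm{dom}(X_2)|\ge t+1$.*
3. *If the machine rejects, then for some $\varepsilon>0$ there is no $\varepsilon$-solution.*

*Proof.* **Step 1: A solution from the run.** Let both source domains be the set of times of the run. Put $\mu(t)=2^{-t-1}$, except that $\mu(t^*)=2^{-t^*}$ at the accepting time $t^*\ge1$, if there is one. This is a probability law with $2^{-t-1}\le\mu(t)\le\frac12$.

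The latent of the clique $\{X_1,X_2,F\}$ contains independent variables $U_1,U_2\sim\mu$, and $X_i=U_i$. Let $\rho_t$ encode the configuration at time $t$ and satisfy $\mathbb E\,b_{\mathrm{in}}=\theta$. Given $X_i=t$, draw $C_i$ and $C_i'$ independently from $\rho_t$. Then (T1) and (T2) hold.

Given $X_i=t$ and $X_j=t'$, the probe $F$ draws its bits with fresh randomness as follows. Let $t^+=0$ for $\kappa=\mathrm{start}$, and $t^+=t+1$ for $\kappa=\mathrm{step}$.

- If $U_j=t^+$, then $I_{i\kappa}$ has mean $m_\kappa(\rho_t)/\mu(t^+)$. Otherwise it is $0$.
- If $U_j\ne t'$, then $J_{i\kappa}$ has mean $\big(\frac12-m_\kappa(\rho_t)\,d_\kappa(\rho_t,\rho_{t'})\big)/(1-\mu(t'))$. Otherwise it is $0$.

These means lie in $[0,1]$ by the bounds on $\mu$, $m_\kappa$ and $d_\kappa$.

The variables in (T3) and (T4) for $(i,\kappa)$ depend on $U_i$ only through $X_i$, and $U_i$ is independent of $U_j$. So we may fix $X_i=t$. Then $\mathbb E\,I_{i\kappa}=m_\kappa(\rho_t)$, with both sides zero for the step after acceptance. This proves (T3).

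If $X_j$ is not intervened on, then $J_{i\kappa}=0$. Moreover $I_{i\kappa}=1$ only when $X_j=t^+$, where $\Delta_{i\kappa}$ has conditional mean $d_\kappa(\rho_t,\rho_{t^+})=0$. If $X_j$ is set to $t'$, then

$$\mathbb E[I_{i\kappa}\Delta_{i\kappa}]=m_\kappa(\rho_t)\,d_\kappa(\rho_t,\rho_{t'})=\tfrac12-\mathbb E\,J_{i\kappa}.$$

This proves (T4). For an accepting run all the randomness can be taken finite, so (1) follows.

**Step 2: Every state has a successor.** Take an $\varepsilon$-solution. For $x\in\mathrm{dom}(X_i)$, let $\rho^i(x)$ be the law of $C_i$ under $\mathrm{do}(X_i=x)$. By (T1), the corresponding law of $C_i'$ differs from it by at most $\varepsilon$ in each entry.

Consider the regime $\mathrm{do}(X_i=x)$ with $T=\{i\}$. Condition on the latent of $\{X_1,X_2,F\}$. This fixes $X_j$ and $F$, and leaves $C_1,C_1',C_2,C_2'$ independent. The conditional mean of $\Delta_{i\kappa}$ is therefore within $c\varepsilon$ of $d_\kappa(\rho^i(x),\rho^j(X_j))$, where $c$ depends only on the machine. Since $J_{i\kappa}\ge0$, tests (T4) and (T3) give

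$$\mathbb E\big[I_{i\kappa}\,d_\kappa(\rho^i(x),\rho^j(X_j))\big]\le(c+1)\varepsilon,\qquad\mathbb E\,I_{i\kappa}\ge m_\kappa(\rho^i(x))-\varepsilon.$$

Hence, whenever $m_\kappa(\rho^i(x))>\varepsilon$, some $x'\in\mathrm{dom}(X_j)$ satisfies

$$d_\kappa(\rho^i(x),\rho^j(x'))\le\frac{(c+1)\varepsilon}{m_\kappa(\rho^i(x))-\varepsilon}.\tag{7.3}$$

**Step 3: Following the run.** Let $\varepsilon=0$. Apply (7.3) with $\kappa=\mathrm{start}$ to any value of $X_2$. By (T2) and Lemma 7.2, we obtain a value of $X_1$ whose law encodes the initial configuration. Now apply (7.3) repeatedly with $\kappa=\mathrm{step}$. We obtain values, alternately of $X_2$ and $X_1$, whose laws encode the successive configurations. Different times give different means of $b_0$, so no value is repeated. This proves (2).

For (3), suppose that the machine rejects and that $\varepsilon$-solutions exist along a sequence $\varepsilon\to0$. Choose a value of $X_2$ in each. Pass to a subsequence on which its law converges, which is possible because $\Xi$ is finite. The limit has $\mathbb E\,b_{\mathrm{in}}=\theta$.

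Now repeat the argument above, passing to a further subsequence at each step. Until acceptance the limiting value of $m_\kappa$ is positive, so the right side of (7.3) tends to zero. By continuity and Lemma 7.2, the limit laws encode the successive configurations. After finitely many steps we reach a law $\rho$ encoding the rejecting configuration. It still has $m_{\mathrm{step}}(\rho)>0$. One more step gives $\rho'$ with $d_{\mathrm{step}}(\rho,\rho')=0$, contradicting Lemma 7.2. □

### 7.3 PROOFS

**Proof of Proposition 4.1.** Without bidirected edges, every interventional law is a truncated product of local mechanisms. Thus (4.1) holds exactly when each local mechanism is pushed to the corresponding one. For necessity, intervene on the parents. For sufficiency, sum out the nodes in reverse topological order.

The two marginals defining $\Pi_v(x)$ have the same image in $\mathrm{dom}_{M_3}(v)$. Drawing that image first, and then the two refinements independently given it, yields an element of $\Pi_v(x)$. Every choice of such elements defines a finite merge with domains $\Phi_v$.

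Assume (1) and (2). The pair map of any finite merge pushes its mechanisms into the sets $\Pi_v(x)$, hence to $p_v$. Its images $D_v$ satisfy the hypotheses of (2), so it is surjective. It is therefore an abstraction to the merge on $\Phi$. No other map commutes with both projections, so that merge is a pullback.

Conversely, let $P$ be a pullback. The abstraction from any merge on $\Phi$ to $P$ is surjective and has the pair map of $P$ as a left inverse. So it is the inverse of that pair map, and $P$ determines all the chosen mechanisms. This gives (1). Restricting to sets $D_v$ as in (2) gives another merge. It maps onto $P$, so $D_v=\Phi_v$. □

**Proof of Theorem 1.** Take a machine that accepts exactly $A$ and rejects exactly $B$. Let $\mathcal C_n$ be the cospan built from $\mathcal T_n$ in Section 7.1. Only the target of (T2) depends on $n$, so this is a one-parameter family.

If $n\notin B$, Lemmas 7.3(1) and 7.1(1) give a merge, which is finite if $n\in A$. In particular the gap is zero. If $n\in B$, Lemmas 7.1(2) and 7.3(3) show that the gap is positive, so there is no merge. If $n\notin A\cup B$, Lemmas 7.1(2) and 7.3(2) show that every merge has an infinite source domain. □

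**Proof of Corollary 5.1.** Call the six probes, $R$ and $Z$ the *private* nodes. They are all childless. Obtain $G_*^+$ from $G_*$ by adding an unconfounded root $\Sigma$ with an arrow to each private node.

Given $\mathcal C_n$, define a model $M$ on $G_*^+$ with the extra arrow $\Sigma\to Y$. The node $\Sigma$ is uniform on $\{1,2\}$. The nodes $X_1,X_2,S$ are drawn as in both $M_1$ and $M_2$. All other nodes use their mechanisms from $M_\Sigma$. The domain of a private node is the disjoint union of its two domains. We show that $M$ is an abstraction of a finite model on $G_*^+$ exactly when $\mathcal C_n$ has a finite merge. Theorem 1 then gives the claim.

Given a finite merge, let each private node output the image of its value under $\pi_\Sigma$, and leave $X_1,X_2,S,Y$ unchanged. This is a model on $G_*^+$. It abstracts to $M$ by the identity on $\Sigma$ and the private nodes, and by $\pi_1=\pi_2$ on the rest.

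Conversely, let $\tau$ be an abstraction from a finite model on $G_*^+$ to $M$. Discard latent values of probability zero, and choose values $\sigma_1,\sigma_2$ of $\Sigma$ over $1$ and $2$. Delete $\Sigma$, and let each private node $v$ output

$$\big(\tau_v f_v(\sigma_1,\cdot),\ \tau_v f_v(\sigma_2,\cdot)\big).$$

This pair lies in $\Phi_v$, by (4.1) applied to interventions on the parents of $v$. Take $\Phi_v$ as the domain of $v$. Keep $X_1,X_2,S,Y$, none of which descends from $\Sigma$, with $\pi_1=\pi_2=\tau$ there. The $i$-th projection reproduces the laws of $M$ under $\mathrm{do}(\Sigma=i)$, which are those of $M_i$. So this is a finite merge. □

**Proof of Theorem 2.** Take a machine that accepts exactly $A$. We modify $\mathcal T_n$ so that it always has a default solution, and so that a finite solution with a different law exists exactly when $n\in A$.

**Step 1: The modified tests.** Write $W^0\in\Lambda^0$ for the probe vector of $\mathcal T_n$. Give $F$ three more bits $e=(e_1,e_2,e_3)$, and give $N$ the alphabet $\{0,1\}$. The new probe vector is $W=(W^0,e,W_N)$.

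Let $\nu_T$ be the law of three independent bits with means $\frac12\mathbb I[1\in T]$, $\frac12\mathbb I[2\in T]$ and $\theta$. Each target $c_q(T)$ of $\mathcal T_n$ is the $\nu_T$-mean of a fixed function $\chi_q\in\{0,e_1,e_2,e_3\}$. The new tests, for all $\bar e\in\{0,1\}^3$, $w\in\Lambda^0$ and old tests $q$, are:

| | Function | Target |
|---|---|---|
| (U1) | $\mathbb I[e=\bar e]$ | $\nu_T(\bar e)$ |
| (U2) | $W_N\,\mathbb I[e=\bar e]\,\big(\mathbb I[W^0=w]-1/\lvert\Lambda^0\rvert\big)$ | $0$ |
| (U3) | $(1-2W_N)\,\big(g_q(W^0)-\chi_q(e)\big)$ | $0$ |

Let $\mathcal C_n^*$ be the associated cospan. The functions do not depend on $n$ and the targets are affine in $\theta$, so this is a one-parameter family. Let $\mathcal E$ be the event $\alpha_N\ne\beta_N$, that is, $W_N=1$.

**Step 2: The default merge.** Let each source be a uniform bit. For $j=1,2$, let $e_j$ indicate that $X_j$ differs from its original draw. Let $e_3$ have mean $\theta$, and let $W^0$ and $W_N$ be uniform, with all draws independent. This is a solution, labelled by the identity maps. Lemma 7.1(1) extends it to a rational merge $P_n$ whose domain at every node is $\Phi_v$. In $P_n$ the event $\mathcal E$ has probability $\frac12$.

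**Step 3: No pullback if $n\in A$.** Take a finite solution of $\mathcal T_n$. Append an independent uniform bit to each source, and let $e_j$ indicate that this bit differs from its original draw. Draw $e_3$ independently with mean $\theta$, and set $W_N=0$. Then (U1)–(U3) hold. Lemma 7.1(1) gives a finite merge in which $\mathcal E$ has probability $0$.

A pullback would receive abstractions from this merge and from $P_n$, both commuting with the pair maps. It would then give $\mathcal E$ both probability $0$ and probability $\frac12$, which is impossible.

**Step 4: Rigidity if $n\notin A$.** Let $P$ be any finite merge. The node $N$ is independent of the rest of the core and is unaffected by the regime. Put

$$\phi(\beta_N)=\Pr(W_N=1\mid\beta_N).$$

If $\phi$ were identically zero, (U1) and (U3) would make $W^0$ a finite solution of $\mathcal T_n$. Lemma 7.3 excludes this. So $\phi$ is nonzero at some value of $\beta_N$.

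Fix a regime, and let $\beta'$ denote the other five components of $\beta$. By Lemma 7.1(3), every test holds conditionally on $(a,\beta',\beta_N)$. The conditional mean in (U2) factors as $\phi(\beta_N)$ times a function of $(a,\beta')$. That function must therefore vanish. Together with (U1), this shows that, given $(a,\beta')$, the vector $e$ has law $\nu_T$ and $W^0$ is uniform and independent of $e$.

Now apply (U3) to the old test $I_{1,\mathrm{start}}-\frac14$. It has $\chi_q=0$, and its mean under the uniform law is $\frac14$. We obtain $(1-2\phi(\beta_N))/4=0$ for both values of $\beta_N$, so $\phi\equiv\frac12$. Thus $(a,\beta,W)$ has the same law as in $P_n$.

**Step 5: The universal property.** By Step 4 and Lemma 7.1(3), the pair map $P\to P_n$ satisfies (4.1). It remains to check surjectivity and uniqueness.

At a node that is not a probe, $\Phi_v$ is identified with the domain in $M_1$ or $M_2$, so surjectivity follows from that of $\pi_1$ or $\pi_2$. For the probes, intervene on both sources. Since $0<\theta<1$, the law $\nu_{\{1,2\}}$ has full support. Hence every pair $(\alpha_v,\beta_v)$ occurs with positive probability.

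So the pair map is an abstraction. It is the only map to $P_n$ that commutes with both projections. Hence $P_n$ is a pullback, and $\mathcal E$ has probability $\frac12$ in $P$. □

**Proof of Theorem 3.** Any model with domains $\Phi_v$ is a $1$-merge, so the gap is defined. Let $P$ be an $\varepsilon$-merge, and let $k$ be the number of cliques.

**Step 1: A sampled model.** At each node choose *seeds*: one preimage for each value of $M_1$ and one for each value of $M_2$. For each clique $K$, draw independent samples $u_{K,1},\dots,u_{K,m}$ from the law of $U_K$, where $m\ge2$.

Define *terms* in topological order. A term for $v$ is a seed of $v$, or a formal expression applying $f_v$ to terms for its parents and to one sample from each of its cliques. A *term intervention* assigns terms to a subset of the nodes. By acyclicity, there is a constant $c$ such that there are at most $m^c$ term interventions and each mentions at most $c$ samples. It is computable from the diagram and the domain sizes.

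Let $P'$ have the values of the terms as its domains. Its latents are independent uniform indices in $\{1,\dots,m\}$, and its mechanisms are those of $P$ evaluated at the indexed samples. The domains are closed under the mechanisms and have at most $m^c$ elements. The seeds keep $\pi_1$ and $\pi_2$ surjective.

**Step 2: Concentration.** Fix a term intervention and an event of $M_1$ or $M_2$. Condition on the samples that the intervention mentions, so that it becomes a fixed intervention $\mathrm{do}(x)$.

The probability of the event in $P'$ is an average of indicators over $m^k$ index tuples. For a tuple that avoids the mentioned samples, the indicator has conditional mean equal to the probability of the event in $P$ under $\mathrm{do}(x)$. The other tuples form a fraction at most $c/m$. Changing one unmentioned sample changes the average by at most $1/m$.

We use the inequality of McDiarmid [1989]. If changing the $i$-th of several independent inputs changes a function by at most $d_i$, then the function deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/\sum_i d_i^2)$. For $m\ge2c/\delta$, it shows that the probabilities in $P'$ and $P$ differ by more than $\delta$ with probability at most $2\exp(-\delta^2m/(2k))$.

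Let $E$ be the total number of events of $M_1$ and $M_2$. Choose $m\ge2c/\delta$ with

$$2E\,m^c\exp\big(-\delta^2m/(2k)\big)<1.$$

This is possible with $m=O(\delta^{-2}\log(2/\delta))$. By a union bound, some choice of samples makes $P'$ an $(\varepsilon+\delta)$-merge.

**Step 3: Computing the gap.** The number $m$ depends on neither $P$ nor $\varepsilon$. Up to relabelling, there are finitely many models with uniform latents on $m$ points, domains of size at most $m^c$, and surjections satisfying $\tau_1\pi_1=\tau_2\pi_2$. Let $\gamma_\delta$ be the least error among them. Letting $\varepsilon$ decrease to $\gamma$ in Step 2 gives

$$\gamma\le\gamma_\delta\le\gamma+\delta.$$

For a rational cospan, enumeration computes $\gamma_\delta$ exactly. □
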